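# Thompson Sampling and UCB Need Only Polylogarithmic Inflation on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for graph-smooth bandits estimate the mean rewards by Laplacian-regularized least squares and explore by inflating the resulting standard errors. The general theory requires an inflation of order $\sqrt{\gamma_T}$, where $\gamma_T$ is the information gain, and gives regret $\widetilde O(\gamma_T\sqrt T)$. Recent work on pure exploration uses logarithmic inflation instead. We show that the resulting confidence intervals can fail under adaptive sampling: on a $K$-vertex star, the error can be of order $\sqrt K$ standard errors. We then prove a separation theorem that replaces them. On every weighted graph, under every sampling rule, and with polylogarithmic inflation, with high probability any level that all the intervals miss has every true mean on the same side as its interval. The theorem assumes sub-Gaussian noise, a known smoothness bound, and the combinatorial Laplacian; it is false for the normalized Laplacian. For a fixed arm set with bounded gaps, it gives SpectralUCB and Spectral Thompson Sampling frequentist regret $\widetilde O(\sqrt{\gamma_T T})$. It also shows that the graph version of TS-Explore, with this inflation, is correct and instance-optimal up to polylogarithmic factors in the sample size and the smoothness radius.

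## 1 Introduction

In a multi-armed bandit problem, a learner samples from $K$ unknown reward distributions in order to collect reward or to identify the best arm. When $K$ is large, it must infer the means of arms it has rarely pulled. A common model places the arms on a similarity graph and assumes that the mean vector has small Laplacian energy [23, 13, 20].

The standard algorithms share one estimator, Laplacian-regularized least squares. SpectralUCB adds a multiple $\beta$ of the standard error to each estimate, and Spectral Thompson Sampling (SpectralTS) adds Gaussian noise at that scale [14]. Their analyses take $\beta$ of order $\sqrt{\gamma_T}$ and give regret $\widetilde O(\gamma_T\sqrt T)$. On a long path of unit total resistance, $\gamma_T$ has order $\sqrt T$ and this bound is vacuous. The better rate $\widetilde O(\sqrt{\gamma_TT})$ is known for phased algorithms, which restrict how the sampling depends on the rewards [22, 23].

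Iyadomi, Xu, Zhao and Chang [10] recently proposed a fully adaptive Thompson Sampling (TS) algorithm for best-arm identification on graphs, with only logarithmic inflation. Their analysis uses an armwise confidence bound from [20] that has no $\gamma_T$ term. Such bounds are false for general kernels under adaptive sampling [15, 9]. This raises two questions. Does the graph structure rescue the bound? If it does not, do the algorithms work anyway?

The answers are no and yes. Related work is discussed in Appendix A.

**Our Contributions.** Throughout, the arm set is fixed and finite, the noise is sub-Gaussian, and a smoothness bound is known.

1. **Failure of armwise intervals (Section 3.1).** On a star, a simple adaptive rule moves the estimate at the center by order $\sqrt K$ standard errors.

2. **A separation theorem (Section 3.2).** On every graph, the noise in an estimate is controlled by the standard errors of the arms over which it averages. We deduce that a level missed by all the intervals classifies all the arms correctly. The inflation is polylogarithmic and the sampling rule is arbitrary.

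3. **Regret (Section 3.3).** With bounded gaps, SpectralUCB and SpectralTS have regret $\widetilde O(\sqrt{\gamma_TT})$ on every graph. Only the scalar $\beta$ is changed. This matches the lower bound of [18] up to logarithmic factors, under the normalization used there and when the resistance diameter is bounded below.

4. **Pure exploration (Section 3.4).** With this inflation, the stopping rule of [10] is correct under any pull rule. With their pull rule and bounded gaps, the sample complexity matches an instance-dependent Gaussian lower bound, up to polylogarithmic factors in the sample size and the smoothness radius. Both factors are bounded by absolute constants as the error probability tends to zero.

The proofs are in Appendices B–E.

## 2 Preliminaries

There are $K\ge2$ arms with mean vector $\mu\in\mathbb R^K$. At round $t$ the learner chooses $\pi_t\in[K]$ and observes $r_t=\mu_{\pi_t}+\eta_t$. Given the past and $\pi_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. A *sampling rule* is any way of choosing $\pi_t$ from the past and independent randomness.

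**Graph representation of arms.** The arms are the vertices of a graph $G$ with nonnegative edge weights and combinatorial Laplacian $L_G$. Write $\|h\|_A^2=h^\top Ah$ and $\|h\|_G=\|h\|_{L_G}$. We use a regularizer
$$Q=\rho L_G+D,\qquad \rho>0,\quad D\text{ nonnegative diagonal},$$
and assume $\|\mu\|_Q\le B$ for a known $B$. The model of [10, 20] has $\|\mu\|_G\le\varepsilon$, $D=0$ and $B=\sqrt\rho\,\varepsilon$. The model of [14, 23] has $Q=L_G+\lambda I$.

**Notation.** Let $n_i(t)$ be the number of pulls of arm $i$ up to time $t$, and let $N_t=\operatorname{diag}(n_i(t))$. Set
$$V_t=Q+N_t,\qquad \widehat\mu(t)=V_t^{-1}\sum_{l\le t}e_{\pi_l}r_l,\qquad s_i(t)=\sqrt{(V_t^{-1})_{ii}}.$$
We call $s_i$ the *standard error* of arm $i$. The effective number of plays of [10, 20] is $t_{\mathrm{eff},i}=s_i^{-2}$.

The algorithms begin with one pull in each connected component on which $D$ vanishes. After these $t_0$ pulls, $V_t$ is invertible. The information gain is
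$$\gamma_T=\tfrac12\max\log\frac{\det V_T}{\det V_{t_0}},$$
where the maximum is over the remaining pulls. The gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. The effective resistance is
$$R(i,j)=\sup\{(h_i-h_j)^2:\|h\|_Q\le1\}.$$
It equals $\|e_i-e_j\|_{Q^{-1}}^2$ when $Q$ is invertible. We omit the argument $t$ when it is fixed.

## 3 Main Results

### 3.1 Armwise Confidence Intervals Fail

The good event used in [10] asserts that $|\widehat\mu_i-\mu_i|\lesssim\big(B+\sqrt{\log(Kt/\delta)}\big)s_i$ for all $i$ and $t$. This holds with high probability for a design fixed in advance. Under adaptive sampling, the weight given to a reward depends on later pulls, and hence on the reward itself.

**Proposition 1.** *Let $G$ be the unweighted star with center $0$ and $m=K-1$ leaves. Let $Q=L_G$, $\mu=0$, and let the noise be standard Gaussian. Pull each leaf once, and once more if its first reward is negative. With probability tending to one as $m\to\infty$, the final estimate satisfies*
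$$\widehat\mu_0-\mu_0\ \ge\ \frac{\sqrt m}{16}\,s_0 .$$

The example does not show that the algorithm of [10] errs. It shows that its analysis cannot rest on an armwise bound for general adaptive designs.

### 3.2 The Separation Theorem

In Proposition 1, the error at the center is far larger than $s_0$, but it is comparable to the standard errors of the leaves. This holds in general. The estimate $\widehat\mu_i$ combines the empirical means of the arms with weights
$$P_{ij}=(V_t^{-1})_{ij}\,n_j(t),$$
which are nonnegative and sum to at most one. Define the *averaged standard error* $\omega_i$ by
$$\omega_i(t)^2=\sum_jP_{ij}\,s_j(t)^2.$$
For $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0\ge2$, let
$$\Lambda_t^2=c_0\Big(\log(t+2)\log\big(K(t+2)\big)+\log\frac1\delta\Big),\qquad \beta_t=14(B+\Lambda_t). \tag{1}$$

**Theorem 2 (Averaged confidence bound).** *For every $G$, $\rho$, $D$ and every sampling rule, there is an event $G_0$ of probability at least $1-\delta/2$ on which*
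$$|\widehat\mu_i(t)-\mu_i|\le B\,s_i(t)+\Lambda_t\,\omega_i(t) \tag{2}$$
*for all arms $i$ and all $t$ with $V_t$ invertible.*

The algorithms never compute $\omega_i$. They use the intervals $\widehat\mu_i\pm\beta_ts_i$, which need not contain the means. Call $u\in\mathbb R$ a *free level* at time $t$ if
$$|\widehat\mu_j(t)-u|\ge\beta_t\,s_j(t)\qquad\text{for every arm }j.$$

**Theorem 3 (Separation).** *On $G_0$, for every $t$ with $V_t$ invertible and every free level $u$,*
$$|\widehat\mu_i(t)-\mu_i|\le\tfrac12\,|\widehat\mu_i(t)-u|\qquad\text{for every arm }i.$$
*In particular, $\mu_i$ and $\widehat\mu_i(t)$ lie strictly on the same side of $u$.*

The hypothesis involves all arms, and this is essential. An estimate can be badly biased only if it borrows from uncertain arms. When such a bias carries it across a level, the interval of some other arm covers that level.

The level may depend on the data. Theorem 3 therefore validates the usual stopping rules based on separated intervals for thresholding, best-arm and top-$k$ identification. Moreover, the largest upper endpoint is always free.

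**Corollary 4 (Optimism).** *Let $U_t=\max_j\{\widehat\mu_j(t)+\beta_ts_j(t)\}$. On $G_0$, whenever $V_t$ is invertible,*
$$\max_j\mu_j\le U_t\qquad\text{and}\qquad\Delta_i\le\tfrac32\big(U_t-\widehat\mu_i(t)\big)\quad\text{for every arm }i.$$

Theorem 3 does not extend to all positive semidefinite regularizers. For the normalized Laplacian of a star, it fails even with inflation $\sqrt{K-1}/30$ (Appendix B).

### 3.3 Regret Minimization

After the initial pulls, the two algorithms choose $\pi_{t+1}$ as follows.

- **SpectralUCB** maximizes $\widehat\mu_i(t)+\beta_ts_i(t)$.
- **SpectralTS** draws a vector $\theta$ with marginals $\theta_i\sim\mathcal N(\widehat\mu_i(t),\beta_t^2s_i(t)^2)$ and maximizes $\theta_i$.

The joint law of $\theta$ is arbitrary. It may be $\mathcal N(\widehat\mu,\beta_t^2V_t^{-1})$ as in [14], or have independent coordinates as in [10]. Let $\mathrm{Reg}_T=\sum_{t\le T}\Delta_{\pi_t}$.

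**Theorem 5 (Regret on every graph).** *Assume $\|\mu\|_Q\le B$ and $\Delta_i\le2$ for all $i$, and let $T\ge t_0$. With probability at least $1-\delta$, SpectralUCB satisfies*
$$\mathrm{Reg}_T\le2t_0+3\beta_T\sqrt{\gamma_TT}.$$
*SpectralTS satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le2t_0+\delta T+37\beta_T\sqrt{\gamma_TT\log(40K)}.$$

For $Q=L_G+\lambda I$, the information gain is $\widetilde O(d)$, where $d$ is the effective dimension of [14]. With $B=O(1)$ and $\delta=1/T$, Theorem 5 improves the bounds for both algorithms from $\widetilde O(d\sqrt T)$ to $\widetilde O(\sqrt{dT})$.

For comparison, suppose that $Q\succ0$, that $(Q^{-1})_{ii}\le1$ for all $i$, and that the noise is standard Gaussian. Ma and Scarlett [18] prove that the minimax regret over $\{\|\mu\|_Q\le1\}$ is at least
$$\frac{\sqrt2}{16}\,\min\Big\{1,\max_{i,j}\sqrt{R(i,j)}\Big\}\sqrt{\frac{\gamma_TT}{1+\log(1+T)}}.$$
All gaps in this class are at most $2$. So both algorithms are minimax optimal there up to logarithmic factors, whenever the resistance diameter is bounded below.

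### 3.4 Pure Exploration

Assume that the best arm $a^\star$ is unique. For $q\in(0,0.1]$, let $\phi(q)$ be the upper $q$-quantile of $\mathcal N(0,1)$, and set
$$M_t=\Big\lceil\frac1q\log\frac{12K^2(t+1)^2}{\delta}\Big\rceil,\qquad C_t=\frac{2\beta_t^2}{\phi(q)^2}.$$
The following is the graph version [10] of TS-Explore [24], with variance scale $C_t$.

> **Algorithm 1** TS-Explore
>
> Make the $t_0$ initial pulls. Then, at each time $t$:
> 1. Let $\widehat i$ maximize $\widehat\mu_i(t)$.
> 2. Draw independent $\theta_i^m\sim\mathcal N(\widehat\mu_i(t),C_ts_i(t)^2)$ for $i\in[K]$ and $m\in[M_t]$.
> 3. If $\widehat i$ maximizes every vector $\theta^m$, return $\widehat i$.
> 4. Otherwise let $(m,\widetilde i)$ maximize $\theta^m_{\widetilde i}-\theta^m_{\widehat i}$. Pull whichever of $\widehat i,\widetilde i$ has the larger standard error.

**Theorem 6 (Correctness).** *If $\|\mu\|_Q\le B$, Algorithm 1 returns a suboptimal arm with probability at most $\delta$. This remains true if Step 4 is replaced by any sampling rule.*

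Let $\Delta_{\min}=\min_{i\ne a^\star}\Delta_i$ and $\bar\Delta_i=\max\{\Delta_i,\Delta_{\min}\}$. For a smoothness radius $x>0$, define
$$H(x)=\min\Big\{\sum_jw_j:\ w\in\mathbb R_+^K,\ \ \min_{h:\,h_i=1}\Big(\sum_jw_jh_j^2+\frac{\|h\|_G^2}{x^2}\Big)\ge\frac1{\bar\Delta_i^2}\ \text{ for all }i\Big\}.$$
This is the smallest budget that gives each arm $\bar\Delta_i^{-2}$ effective plays. It is nondecreasing in $x$ and at most the classical hardness $H_0=\sum_i\bar\Delta_i^{-2}$.

**Theorem 7 (Sample complexity).** *Assume $\|\mu\|_G\le\varepsilon$, $\Delta_i\le2$ for all $i$, and $\delta\le0.1$. Run Algorithm 1 with $q=\delta$, $D=0$, $B^2=\log(1/\delta)$ and $\rho=B^2/\varepsilon^2$. With probability at least $1-\delta$, it returns $a^\star$ after at most*
$$\chi\,H(\sqrt\chi\,\varepsilon)\log\frac1\delta\quad\text{pulls},\qquad\text{where }\ \chi=c_1\Big(1+\frac{\log^3(2KH_0)}{\log(1/\delta)}\Big)$$
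*and $c_1$ is an absolute constant.*

**Proposition 8 (Lower bound).** *Let $\|\mu\|_G\le x$ and $\delta\le0.1$, and let the noise is standard Gaussian. Suppose that, on every instance with a unique best arm and smoothness at most $4x$, an algorithm stops almost surely and errs with probability at most $\delta$. Then its expected number of pulls on $\mu$ is at least $\frac12H(x)\log\frac1{2.4\delta}$.*

Take $x=\sqrt\chi\,\varepsilon$. The bound of Theorem 7 is then $O(\chi)$ times the expected cost, on the same instance, of any algorithm that is correct up to smoothness $4\sqrt\chi\,\varepsilon$.

## 4 Conclusion

Under adaptive sampling, the Laplacian estimator does not have dimension-free confidence intervals proportional to its standard errors. The same intervals nevertheless certify any level that they all miss. This suffices for near-optimal regret and best-arm identification with the existing estimator and the existing sampling rules.

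The absolute constants are large and have not been optimized. The squared inflation in (1) exceeds the one used in [10] by up to a factor of order $\log t$, and we do not know whether that factor is needed. Our results also leave open Thompson Sampling with no inflation, and they do not cover changing arm sets or unknown smoothness.

## A Related Work

**Graph-structured bandits.** Spectral bandits were introduced in [23]. The treatment in [14] gives regret $\widetilde O(d\sqrt T)$ for SpectralUCB and SpectralTS, and $\widetilde O(\sqrt{dT})$ for a phased eliminator. Thus the rate in Theorem 5 was known to be attainable. To our knowledge, it was not known for the two fully adaptive algorithms. For pure exploration, [13] gives an asymptotically optimal tracking algorithm, and [20] introduces the effective number of plays. Algorithm 1 is due to [10], apart from its calibration.

**Confidence intervals under adaptive sampling.** Self-normalized bounds [1, 4] give widths of order $\sqrt{\gamma_T}$, and [21] asked whether this is necessary. For general kernels it is [15, 9]. Proposition 1 is an elementary instance of that phenomenon for a Laplacian, based on the bias of adaptively collected means [19]. Tuning the regularizer improves the regret bound for kernel UCB [25], but the width still contains the information gain. A general regret lower bound appears in [18].

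**Thompson Sampling.** Frequentist analyses of linear TS inflate the posterior by a dimension-dependent factor [3], and inflation is needed in general [7]. It can be avoided on smooth, strongly convex action sets [2]. Theorem 5 shows that polylogarithmic inflation suffices for all Laplacian regularizers.

**Techniques.** The proof of Theorem 2 uses a union bound over short descriptions, as in sample compression [16]. The energy increments that bound their length follow mistake bounds for graph prediction [8]. Lemma 11 localizes the argument behind Foster's resistance identity [6]. The passage from optimism to TS regret follows [3], and the pull count in Theorem 7 is a zooming argument in the spirit of [12].

## B Proofs for the Star

Throughout the appendices, $S_j=\sum_{l\le t:\,\pi_l=j}\eta_l$ is the total noise at arm $j$.

**Proof of Proposition 1.** The normal equations give $\widehat\mu_j=(S_j+\widehat\mu_0)/(1+n_j)$ at each leaf. Eliminating the leaves yields
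$$s_0^{-2}=\sum_{j=1}^m\frac{n_j}{1+n_j}\in\Big[\frac m2,\frac{2m}3\Big],\qquad\widehat\mu_0=s_0^2\sum_{j=1}^m\frac{S_j}{1+n_j}.$$
The variables $S_j/(1+n_j)$ are independent and identically distributed, with mean $(\frac12-\frac13)/\sqrt{2\pi}\in(0.066,0.067)$. By the law of large numbers, $0.09\le\widehat\mu_0\le1$ with probability tending to one. On this event, $\widehat\mu_0/s_0\ge0.09\sqrt{m/2}\ge\sqrt m/16$. □

**The normalized Laplacian.** Use the same data with the normalized Laplacian, whose quadratic form is $\sum_{j\ge1}(h_j-h_0/\sqrt m)^2$. This multiplies $\widehat\mu_0$ and $s_0$ by $\sqrt m$ and changes nothing at the leaves. With probability tending to one,
$$\widehat\mu_0\ge0.09\sqrt m,\qquad s_0\le\sqrt2,\qquad\max_{j\ge1}|\widehat\mu_j|=O(\sqrt{\log m}),\qquad\max_{j\ge1}s_j\le1.$$
For large $m$, the level $u=0.04\sqrt m$ is therefore free with inflation $\sqrt m/30$. However, $\mu_0=0<u<\widehat\mu_0$.

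## C Proofs for the Separation Theorem

### C.1 Electrical lemmas

Let $\mathcal Q$ be the class of symmetric matrices $A$ with off-diagonal entries $-c_{ij}\le0$ and row sums $\kappa_i\ge0$. We call the $c_{ij}$ conductances. For such a matrix,
$$\|h\|_A^2=\sum_{i<j}c_{ij}(h_i-h_j)^2+\sum_i\kappa_ih_i^2. \tag{3}$$
Both $Q$ and $V_t$ belong to $\mathcal Q$. We use the following standard facts about invertible $A\in\mathcal Q$ [5, 17].

- **(F1)** $0\le(A^{-1})_{ij}\le(A^{-1})_{jj}$ for all $i,j$.
- **(F2)** For nonempty $Z\subseteq[K]$, the Schur complement $A_Z=((A^{-1})_{ZZ})^{-1}$ belongs to $\mathcal Q$, and $\|x\|_{A_Z}=\min\{\|h\|_A:h_Z=x\}$. The minimizer is linear in $x$ and has sup norm at most $\|x\|_\infty$.
- **(F3)** Adding a nonnegative diagonal matrix to $A$ does not increase any conductance of $A_Z$.

For (F3), let $W=[K]\setminus Z$. The conductances of $A_Z$ are $c_{zz'}+c_{zW}(A_{WW})^{-1}c_{Wz'}$. By (F1) and the resolvent identity, $(A_{WW})^{-1}$ decreases entrywise when the diagonal increases.

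**Lemma 9 (Truncation).** *Let $V\in\mathcal Q$ be invertible and $f=V^{-1}e_i$. If $\psi$ is $L$-Lipschitz, $\psi(0)=0$, and $\psi$ is constant on $[a,\infty)$ for some $a>0$, then $\|\psi(f)\|_V^2\le L^2a$.*

*Proof.* Put $\bar f=\min(f,a)$, so that $\psi(f)=\psi(\bar f)$. Comparing terms in (3) gives
$$\|\psi(f)\|_V^2\le L^2\|\bar f\|_V^2\le L^2\,\bar f^\top Vf=L^2\bar f_i\le L^2a.\qquad\square$$

Let $c_{ij}$ and $\kappa_i$ now be the conductances and row sums of $Q$. Add a vertex $o$, joined to each $j$ with conductance $\kappa_j$, and set $\mu_o=s_o=\omega_o=0$. Extend $P$ by $P_{io}=\sum_j(V_t^{-1})_{ij}\kappa_j$ and $P_{oo}=1$. Since $V_t\mathbf 1=n+\kappa$, the extended $P$ is a Markov kernel on $[K]\cup\{o\}$.

**Lemma 10 (Transport).** *For every arm $i$, $\ \sum_{j\in[K]\cup\{o\}}P_{ij}(\mu_j-\mu_i)^2\le B^2s_i^2$.*

*Proof.* Let $f=V_t^{-1}e_i$ and $f_o=0$. Write $\nabla_e$ for the difference across an edge $e$. Send current $c_e|\nabla_ef|$ along each edge in the direction of decreasing $f$. The net outflow at $j\in[K]$ is $(Qf)_j=\mathbf 1\{j=i\}-P_{ij}$, and the inflow at $o$ is $P_{io}$.

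This flow is acyclic, so it decomposes into paths. That is, there is a random path from $i$, possibly of length zero, whose endpoint $X$ has law $P_{i\cdot}$ and which uses each edge $e$ with probability $c_e|\nabla_ef|$. Along the path, $f$ strictly decreases, by at most $f_i=s_i^2$ in total. By Cauchy–Schwarz,
$$(\mu_X-\mu_i)^2\le s_i^2\sum_{e\in\text{path}}\frac{(\nabla_e\mu)^2}{|\nabla_ef|}.$$
The expectation of the sum is at most $\sum_ec_e(\nabla_e\mu)^2=\|\mu\|_Q^2$. □

**Lemma 11 (Packing).** *Let $N$ be nonnegative diagonal with $V=Q+N$ invertible. Let $Z$ be a set of arms, with numbers $r_z\ge(V^{-1})_{zz}$ such that $R(z,z')>4\max(r_z,r_{z'})$ for distinct $z,z'\in Z$. If $g\ge1$ on $Z$, then*
$$\sum_{z\in Z}\frac1{r_z}\le2\|g\|_V^2.$$

*Proof.* We may assume $Q\succ0$. Indeed, the hypotheses persist for $Q+\alpha I$ with small $\alpha>0$, and we can let $\alpha\to0$.

Let $\Gamma=(Q^{-1})_{ZZ}$, and let $c''$ be the conductances of $Q_Z$. The diagonal entries of $Q_Z\Gamma=I$ give
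$$\sum_{z'\ne z}c''_{zz'}(\Gamma_{zz}-\Gamma_{zz'})\le1,$$
and every term is nonnegative by (F1). Since $R(z,z')=(\Gamma_{zz}-\Gamma_{zz'})+(\Gamma_{z'z'}-\Gamma_{zz'})$,
$$\sum_{z<z'}c''_{zz'}=\sum_z\sum_{z'\ne z}\frac{c''_{zz'}(\Gamma_{zz}-\Gamma_{zz'})}{R(z,z')}\le\sum_z\frac1{4r_z}.$$

Let $c'$ and $\kappa'$ be the conductances and row sums of $V_Z$. By (F3), $c'\le c''$. By (F2) and (3), $\sum_z\kappa'_z\le\|g\|_V^2$. Finally, $(V_Z)_{zz}\ge1/(V_Z^{-1})_{zz}\ge1/r_z$. Hence
$$\sum_z\frac1{r_z}\le\operatorname{tr}V_Z=2\sum_{z<z'}c'_{zz'}+\sum_z\kappa'_z\le\frac12\sum_z\frac1{r_z}+\|g\|_V^2.\qquad\square$$

### C.2 Concentration on sets with short descriptions

Assume for now that $Q\succ0$. Fix $t\ge1$, and put $\ell=\log(K(t+2))$ and $\delta_t=\delta/(8t^2)$. Write $d(j,Y)=\min_{y\in Y}R(j,y)$, with $d(j,\emptyset)=\infty$. Let $\Pi_Yx$ be the vector of least $Q$-norm that agrees with $x$ on $Y$.

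A *description of size $k\ge1$* consists of:

- a set $Y$ of $k$ arms and a subset $Y'\subseteq Y$;
- labels $\alpha\in\{0,\frac14,\frac12,\frac34,1\}^Y$;
- two radii $\varrho,\varrho'$ from the set $\{R(j,l):j,l\in[K]\}$;
- an integer $m\in[t]$.

Its *cell* is
$$J=\{j:\ d(j,Y)\le\varrho,\ \ d(j,Y')>\varrho',\ \ (\Pi_Y\alpha)_j\ge\tfrac12\}.$$
Descriptions and their cells do not depend on the data. A description is *valid* if $\sum_{j\in J}n_j(t)=m$.

**Lemma 12.** *With probability at least $1-\delta_t$, the following holds for every family $\mathcal F$ of valid descriptions with pairwise disjoint cells. There are numbers $\zeta_c\ge0$ with $\sum_{c\in\mathcal F}\zeta_c\le2\log(2/\delta_t)$ such that, for each $c\in\mathcal F$ and all $h\in\mathbb R^K$,*
$$\Big(\sum_{j\in J}h_jS_j\Big)^2\le m\Big(2\|h\|_\infty^2+\frac{\varrho\|h\|_Q^2}{k\ell}\Big)(16k\ell+\zeta_c), \tag{4}$$
*where $J,k,m,\varrho$ are those of $c$.*

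*Proof.* There are at most $(10K)^kK^4t\le e^{6k\ell}$ descriptions of size $k$. Give each the weight $p_c=e^{-7k\ell}$. Since $e^\ell\ge6$, we have $\sum_cp_c\le1/5$. Summing over all families gives
$$\sum_{\mathcal F}\prod_{c\in\mathcal F}p_c=\prod_c(1+p_c)\le2.$$

For a description $c$, let $y(j)$ be the point of $Y$ nearest to $j$, with ties broken by index. Define
$$x_c(j)=\mathbf 1\{j\in J\}\,\big(e_{y(j)},\ aQ^{-1/2}(e_j-e_{y(j)})\big)\in\mathbb R^Y\oplus\mathbb R^K,\qquad a^2=\frac{k\ell}{m\varrho}.$$
If $\varrho=0$, then $y(j)=j$ on $J$ and we omit the second block. Let
$$A_c=I+\sum_jn_jx_c(j)x_c(j)^\top,\qquad\Xi_c=\Big\|\sum_jS_jx_c(j)\Big\|_{A_c^{-1}}^2.$$

The self-normalized inequality [1, Theorem 1] states the following. For predictable vectors $x_l$ and $A=I+\sum_{l\le t}x_lx_l^\top$, with probability at least $1-\delta'$,
$$\Big\|\sum_{l\le t}\eta_lx_l\Big\|_{A^{-1}}^2\le\log\det A+2\log\frac1{\delta'}.$$
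Apply it to the concatenated vectors $(x_c(\pi_l))_{c\in\mathcal F}$, with $\delta'=\frac{\delta_t}2\prod_{c\in\mathcal F}p_c$. When the cells are disjoint, $A$ is block diagonal with blocks $A_c$. By a union bound, with probability at least $1-\delta_t$, every family with disjoint cells satisfies
$$\sum_{c\in\mathcal F}\big(\Xi_c-\log\det A_c-14k_c\ell\big)\le2\log(2/\delta_t).$$

For a valid description, Fischer's determinant inequality bounds $\log\det A_c$ by the sum of the log-determinants of its two diagonal blocks. The first is at most $k\log(1+t)\le k\ell$. The second is at most $a^2\sum_{j\in J}n_jR(j,y(j))\le k\ell$. Set $\zeta_c=(\Xi_c-16k\ell)_+$. Applying the last display to the subfamily with $\zeta_c>0$ gives the bound on $\sum_c\zeta_c$.

Given $h$, define $v\in\mathbb R^Y\oplus\mathbb R^K$ as follows. Its second block is $Q^{1/2}h/a$. Its coordinate at $y\in Y$ is $h_y$ if $y=y(j)$ for some pulled arm $j\in J$, and zero otherwise. At most $m$ of these coordinates are nonzero, and $\langle v,x_c(j)\rangle=h_j$ for every pulled $j\in J$. Therefore
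$$\|v\|_{A_c}^2\le2m\|h\|_\infty^2+\|h\|_Q^2/a^2.$$
By Cauchy–Schwarz, the left side of (4) is at most $\|v\|_{A_c}^2\,\Xi_c$, which proves (4). □

### C.3 Proof of Theorem 2

We have $\widehat\mu_i=\sum_jP_{ij}\mu_j+(V_t^{-1}S)_i$. By Lemma 10 and Jensen's inequality, the first term is within $Bs_i$ of $\mu_i$. It remains to show that
$$G_0:=\big\{|(V_t^{-1}S)_i|\le\Lambda_t\omega_i\ \text{ for all $i$ and all $t$ with $V_t$ invertible}\big\}$$
has probability at least $1-\delta/2$.

It suffices to treat $Q\succ0$. Otherwise, apply that case to $Q+I/p$ for $p=1,2,\dots$, with the same pulls and noise. With probability at least $1-\delta/2$, infinitely many of these events occur. Then $G_0$ follows by continuity, since $\Lambda_t$ does not depend on $Q$.

**Definition of the good event.** For every $t\ge1$, require the event of Lemma 12 and the bound
$$\max_{l\le t}|\eta_l|\le\bar\eta:=\sqrt{2\log(2t/\delta_t)}.$$
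The total failure probability is at most $2\sum_t\delta_t\le\delta/2$. The rest of the proof is deterministic, and the case $t=0$ is trivial.

Fix $t\ge1$ and $i$. Put
$$f=V_t^{-1}e_i,\qquad\xi=f^\top S,\qquad\omega^2=\omega_i^2=\sum_jn_jf_js_j^2,\qquad F=\max\{f_j:n_j\ge1\}.$$
By (F1), $s_j^2\ge f_j\ge0$, so $\omega\ge F$. If $\omega\ge tF$, then $|\xi|\le tF\bar\eta\le\bar\eta\omega$ and we are done. So assume $\omega<tF$.

**Step 1: splitting $f$ into bands.** Let $\lambda$ range over $F2^{-p}$ for $1\le p\le1+\lceil\log_2t\rceil$. Then $\lambda\ge F/(4t)$. Let $\psi_\lambda$ be the tent function supported on $[\lambda,4\lambda]$ with peak $\psi_\lambda(2\lambda)=2\lambda$. For $x\in[0,F]$, we have $0\le x-\sum_\lambda\psi_\lambda(x)\le F/t$. Hence
$$|\xi|\le\bar\eta\omega+\sum_\lambda|\psi_\lambda(f)^\top S|. \tag{5}$$

Fix $\lambda$ and put $h=\psi_\lambda(f)$. Let $g$ be obtained by applying to $f$ the trapezoid function that is supported on $[\lambda/2,8\lambda]$ and equals $1$ on $[\lambda,4\lambda]$. Thus $g_j=1$ whenever $h_j\ne0$. Lemma 9 gives
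$$\|h\|_\infty\le2\lambda,\qquad\|h\|_Q^2\le16\lambda,\qquad\|g\|_Q^2\le\|g\|_{V_t}^2\le32/\lambda. \tag{6}$$

Every arm with $g_j>0$ has $s_j^2\ge f_j>\lambda/2$. Every pulled arm with $h_j\ne0$ has $\lambda s_j^2\le\omega^2<t^2F^2$, and so $s_j^2\le16t^4\lambda$.

**Step 2: choosing landmarks.** We build a set $Y$, initially empty, in stages $r=\lambda,2\lambda,4\lambda,\dots$, ending with the first $r\ge16t^4\lambda$. During stage $r$, as long as some arm $j$ satisfies one of the following conditions, add one such arm to $Y$:

- *(far)* $g_j\ge1/8$, $\ s_j^2\le r$, and $d(j,Y)>4r$;
- *(near)* $d(j,Y)\le4r$ and $|g_j-(\Pi_Yg)_j|>1/4$.

In both cases $j\notin Y$, so each stage ends. Let $Y_r$ be the set after stage $r$, let $k_r=|Y_r|$, and put $Y_{\lambda/2}=\emptyset$. Write $r_y$ for the stage at which $y$ was added.

The far arms satisfy the hypotheses of Lemma 11 with the vector $8g$. By (6), their sum of $1/r_y$ is at most $4096/\lambda$.

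Suppose that a near arm $j$ is added at stage $r$. The resulting change in $\Pi_Yg$ vanishes on the old $Y$, so it is $Q$-orthogonal to the old interpolant. It exceeds $1/4$ in absolute value at $j$, and $j$ is within resistance $4r$ of an arm where it vanishes. Therefore $\|\Pi_Yg\|_Q^2$ increases by at least $1/(64r)$. This energy never decreases and never exceeds $\|g\|_Q^2$. So the near arms have a sum of $1/r_y$ at most $2048/\lambda$.

Summing a geometric series for each landmark gives
$$\sum_r\frac{k_r}r\le2\sum_y\frac1{r_y}\le\frac{12288}\lambda. \tag{7}$$

**Step 3: forming cells.** The sets $W_r=\{j:d(j,Y_r)\le4r\}$ increase with $r$. By the far rule, $W_r$ contains every arm with $g_j\ge1/8$ and $s_j^2\le r$. This also holds, vacuously, for $r=\lambda/2$.

Let $\alpha$ be the restriction of $g$ to $Y_r$, rounded to the nearest multiple of $1/4$. By the near rule and (F2), $|\Pi_{Y_r}\alpha-g|\le3/8$ on $W_r$. Define
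$$J_r=\{j\in W_r\setminus W_{r/2}:(\Pi_{Y_r}\alpha)_j\ge\tfrac12\}.$$
These sets are disjoint and have two properties.

(a) Every pulled arm with $h_j\ne0$ lies in some $J_r$. Indeed, it belongs to the last $W_r$ by Step 1, and it has $g_j=1$.

(b) Every $j\in J_r$ has $g_j\ge1/8$. Hence $\lambda/2<f_j<8\lambda$, and $s_j^2>r/2$ because $j\notin W_{r/2}$.

Discard the sets $J_r$ that contain no pulled arm. Each remaining one is the cell of a valid description of size $k_r$ with $\varrho\le4r$. To see this, take $Y=Y_r$ and $Y'=Y_{r/2}$, round the radii $4r$ and $2r$ down to resistance values, and let $m$ be the number of pulls in $J_r$.

**Step 4: summation.** Index the cells of all bands by $c=(\lambda,r)$, and put $X_c=\sum_{j\in J_c}\psi_\lambda(f_j)S_j$. By (5) and (a),
$$|\xi|\le\bar\eta\omega+\sum_c|X_c|.$$

By (b), the cells split into four families of pairwise disjoint cells, according to $p$ modulo $4$. Also by (b), $\lambda r\,m_c\le4\sum_{j\in J_c}n_jf_js_j^2$. Applying Lemma 12 to each family, we obtain
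$$\sum_c\lambda r\,m_c\le16\omega^2,\qquad\sum_c\zeta_c\le8\log(2/\delta_t).$$
From (4) and (6), using $\lambda\le r$ and $k_c\ell\ge1$,
$$X_c^2\le m_c\Big(8\lambda^2+\frac{64\lambda r}{k_c\ell}\Big)(16k_c\ell+\zeta_c)\le\lambda r\,m_c\Big(128\,\ell\,\frac{\lambda k_c}r+1024+72\zeta_c\Big).$$

There are $O(\log(t+2))$ bands, each with $O(\log(t+2))$ cells. Cauchy–Schwarz and (7) now give
$$\Big(\sum_c|X_c|\Big)^2\le16\omega^2\cdot O\Big(\ell\log(t+2)+\log^2(t+2)+\log\frac2{\delta_t}\Big).$$
Since $\ell\ge\log(t+2)$, it follows that $|\xi|\le\Lambda_t\omega$ when $c_0$ is large enough. □

### C.4 Proofs of Theorem 3 and Corollary 4

Fix $t$, a free level $u$ and an arm $i$. Write $\beta=\beta_t$, $\Lambda=\Lambda_t$ and $a=B+\Lambda$. Combining (2) with the definition of a free level gives
$$(\beta-B)s_j\le|\mu_j-u|+\Lambda\omega_j \tag{8}$$
for every arm $j$. The inequality also holds at $o$.

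Let $X_0=i,X_1,X_2,\dots$ be the Markov chain with kernel $P$. With the data held fixed, define
$$x_k=\big(\mathbb E\,s_{X_k}^2\big)^{1/2},\qquad y_k=\big(\mathbb E(\mu_{X_k}-u)^2\big)^{1/2}.$$
By the definition of $\omega$, we have $\mathbb E\,\omega_{X_k}^2=x_{k+1}^2$. Minkowski's inequality, applied to (8) and to Lemma 10, gives
$$(\beta-B)x_k\le y_k+\Lambda x_{k+1},\qquad y_{k+1}\le y_k+Bx_k.$$

The sum $\Sigma=\sum_{k\ge0}2^{-k}x_k$ is finite, because $x_k\le\max_js_j$. The second inequality implies $\sum_k2^{-k}y_k\le2y_0+B\Sigma$. Summing the first with weights $2^{-k}$ then yields
$$(\beta-2B-2\Lambda)\Sigma\le2y_0.$$
Since $\beta=14a$, this says $\Sigma\le y_0/(6a)$. By (2),
$$|\widehat\mu_i-\mu_i|\le Bx_0+\Lambda x_1\le2a\Sigma\le\tfrac13|\mu_i-u|\le\tfrac13|\widehat\mu_i-\mu_i|+\tfrac13|\widehat\mu_i-u|.$$
Rearranging proves Theorem 3.

For Corollary 4, take the free level $u=U_t$. Theorem 3 gives $\frac12(U_t-\widehat\mu_i)\le U_t-\mu_i\le\frac32(U_t-\widehat\mu_i)$ for every $i$. The left inequality shows $\max_j\mu_j\le U_t$, and the right one then bounds $\Delta_i$. □

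## D Proofs for Regret Minimization

**Proof of Theorem 5.** Write $\bar s_i=\min(1,s_i)$. We have $\det V_{t+1}=(1+s_{\pi_{t+1}}(t)^2)\det V_t$ and $\min(1,x)\le2\log(1+x)$ for $x\ge0$. Hence every sequence of pulls satisfies
$$\sum_{t=t_0}^{T-1}\bar s_{\pi_{t+1}}(t)^2\le4\gamma_T. \tag{9}$$
Below, $\pi=\pi_{t+1}$, and all other quantities are taken at time $t$.

*SpectralUCB.* Here $U_t-\widehat\mu_\pi=\beta_ts_\pi$. On $G_0$, Corollary 4 and $\Delta_\pi\le2$ give $\Delta_\pi\le\frac32\beta_t\bar s_\pi$. Summing, and using Cauchy–Schwarz and (9), proves the first bound.

*SpectralTS.* Condition on a history up to time $t$ for which the conclusion of Corollary 4 holds at time $t$. Define
$$Z=\max_j\frac{|\theta_j-\widehat\mu_j|}{\beta_ts_j},\qquad z=\sqrt{2\log(40K)},\qquad\mathcal U=\{j:U_t-\widehat\mu_j\le z\beta_ts_j\}.$$
A union bound over Gaussian tails gives $\Pr(Z>z)\le1/20$ and $\mathbb EZ^2\le2\log(2K)+2\le z^2$.

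An arm attaining $U_t$ belongs to $\mathcal U$, and its sample is at least $U_t$ with probability greater than $0.15$. If this happens and $Z\le z$, then $\theta_\pi\ge U_t$ and so $\pi\in\mathcal U$. Thus $\Pr(\pi\in\mathcal U)\ge1/10$.

Let $j$ minimize $s_j$ over $\mathcal U$. Then $\bar s_j^2\le10\,\mathbb E\bar s_\pi^2$. Since $\theta_\pi\ge\theta_j$,
$$U_t-\widehat\mu_\pi\le U_t-\theta_j+Z\beta_ts_\pi\le(z+Z)\beta_t(s_j+s_\pi).$$
Corollary 4 and $\Delta_\pi\le2$ give $\Delta_\pi\le\frac32(z+Z)\beta_t(\bar s_j+\bar s_\pi)$. By Cauchy–Schwarz,
$$\mathbb E\Delta_\pi\le\tfrac32\cdot2z\,\beta_t\,(1+\sqrt{10})\,(\mathbb E\bar s_\pi^2)^{1/2}\le13z\beta_t(\mathbb E\bar s_\pi^2)^{1/2}.$$

The other histories have probability at most $\delta/2$ and contribute at most $\delta$ per round. Summing over $t$ and using (9) gives
$$\mathbb E\,\mathrm{Reg}_T\le2t_0+\delta T+26z\beta_T\sqrt{\gamma_TT},$$
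which implies the second bound. □

## E Proofs for Pure Exploration

Let $L_t=\log(12K^2(t+1)^2M_t/\delta)$ and $b_t=\sqrt{2C_tL_t}$. The sequence $b_t$ is nondecreasing. Also $b_t\ge\beta_t$, because $\phi(q)^2\le2\log(1/q)\le2L_t$.

**Definition of the good events.** Let $G_1$ be the event that $|\theta_i^m-\widehat\mu_i|\le b_ts_i$ for all $t,m,i$. Let $G_2$ be the event that, for all $t$ and all $j\ne l$, some $m$ satisfies
$$\theta_j^m-\theta_l^m\ge\widehat\mu_j-\widehat\mu_l+\beta_t(s_j+s_l). \tag{10}$$

A Gaussian tail bound gives $\Pr(G_1^c)\le\sum_{t\ge0}\delta/(6K(t+1)^2)\le\delta/4$.

The conditional standard deviation of $\theta_j^m-\theta_l^m$ is at least $\beta_t(s_j+s_l)/\phi(q)$. So each draw satisfies (10) with probability at least $q$, and $\Pr(G_2^c)\le\sum_tK^2e^{-qM_t}\le\delta/4$.

We work on $G_0\cap G_1\cap G_2$, which has probability at least $1-\delta$.

**Proof of Theorem 6.** Suppose that the algorithm stops. Then $\theta_j^m\le\theta^m_{\widehat i}$ for all $j$ and $m$. By (10),
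$$\widehat\mu_j+\beta_ts_j\le\widehat\mu_{\widehat i}-\beta_ts_{\widehat i}=:u\qquad\text{for all }j\ne\widehat i.$$
So $u$ is a free level, and Theorem 3 gives $\mu_j<u<\mu_{\widehat i}$ for all $j\ne\widehat i$. The pull rule was not used. □

**Proof of Theorem 7.** Let $\tau$ be the stopping time.

*Step 1: only uncertain arms are pulled.* Consider a round in which arm $\pi$ is pulled, so that $s_\pi=\max(s_{\widehat i},s_{\widetilde i})$. Let $g=\max_{m,j}(\theta_j^m-\theta^m_{\widehat i})>0$.

By (10), $\widehat\mu_j+\beta_ts_j\le\widehat\mu_{\widehat i}+g$ for every $j\ne\widehat i$. Hence $U_t\le\widehat\mu_{\widehat i}+g+\beta_ts_\pi$. By $G_1$, we have $g\le\widehat\mu_{\widetilde i}-\widehat\mu_{\widehat i}+2b_ts_\pi$. Together these give
$$U_t-\widehat\mu_{\widehat i}\le U_t-\widehat\mu_{\widetilde i}\le3b_ts_\pi.$$
By Corollary 4, both arms have gap at most $\frac92b_ts_\pi$. They are distinct, so one of them is suboptimal. Therefore
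$$\bar\Delta_\pi\le\tfrac92\,b_t\,s_\pi(t). \tag{11}$$

*Step 2: counting pulls.* Fix $T\ge t_0$ and put
$$b=b_T,\qquad x=\frac{32b\varepsilon}B,\qquad r_i=\frac{\bar\Delta_i^2}{1000b^2}\le1.$$
By (11), each pull chosen at a time $t_0\le t<T$ has $s_\pi(t)\ge7\sqrt{r_\pi}$.

Let $w$ attain $H(x)$, and let $V=\rho L_G+1000b^2\operatorname{diag}(w)$. Since $\rho=1024b^2/x^2$, the constraints defining $H(x)$ show that $V$ is invertible and $(V^{-1})_{ii}\le r_i$ for all $i$.

Scan the arms in increasing order of $r_j$. If some arm $z$ already in $Z$ has $R(j,z)\le4r_j$, assign $j$ to $z$. Otherwise add $j$ to $Z$ and assign it to itself. Lemma 11, with the all-ones vector, gives
$$\sum_{z\in Z}\frac1{r_z}\le2000\,b^2H(x).$$

For $z\in Z$ and $r\in\{r_z,2r_z,4r_z,\dots\}$, consider the group of arms assigned to $z$ with $r_j\in[r,2r)$. Any two of them satisfy $\sqrt{R(j,l)}\le2\sqrt{8r}\le6\sqrt r$.

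Suppose that the group has received $m\ge1$ pulls by time $t$. Every $h$ with $\|h\|_{V_t}\le1$ then has $|h_l|\le m^{-1/2}$ at some arm $l$ of the group. Since $s_j(t)=\sup\{|h_j|:\|h\|_{V_t}\le1\}$, it follows that $s_j(t)\le m^{-1/2}+6\sqrt r$ throughout the group. A further pull in the group therefore requires $m\le1/r$.

So a nonempty group receives at most $1+1/r\le2/r$ pulls after initialization. Summing over groups,
$$\min(\tau,T)\le t_0+8000\,b_T^2\,H(32b_T\varepsilon/B). \tag{12}$$
Testing the constraints of $H(x)$ with the indicator of each connected component shows that $t_0\le4H(x)$.

*Step 3: choosing $T$.* Put $L=\log(1/\delta)=B^2$ and $\ell=\log(K(T+2))$. For $q=\delta\le0.1$, we have $\phi(q)^2\gtrsim L$, $L_T\lesssim L+\ell$ and $\beta_T^2\lesssim L+\ell^2$, with absolute constants. Hence
$$b_T^2\lesssim(L+\ell^2)(1+\ell/L)\lesssim L+\ell^3.$$

Take $T=\lceil c(KH_0L)^2\rceil$ for a large absolute constant $c$. Since $H(x)\le H_0$ and $H_0\ge K/4$, the right side of (12) is smaller than $T$, so (12) bounds $\tau$ itself. For this $T$, we have $b_T^2\lesssim L+\log^3(2KH_0)$. The stated bound follows from the monotonicity of $H$. The output is $a^\star$ by the proof of Theorem 6. □

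**Proof of Proposition 8.** We may assume $\mathbb E_\mu\tau<\infty$. Put $L'=\log\frac1{2.4\delta}$ and $w_j=2\,\mathbb E_\mu[n_j(\tau)]/L'$.

The change-of-measure inequality [11, Lemma 1] gives $\sum_j\mathbb E_\mu[n_j(\tau)]\,h_j^2/2\ge L'$ for every admissible instance $\mu+h$ with a different best arm. Thus
$$\sum_jw_jh_j^2\ge4 \tag{13}$$
whenever $\|\mu+h\|_G<4x$ and $a^\star$ is suboptimal under $\mu+h$. Ties for the best arm of $\mu+h$ are removed by an arbitrarily small perturbation.

We show that $w$ is feasible for $H(x)$. Let $i\ne a^\star$, and suppose that some $f$ has $f_i=1$ and $\sum_jw_jf_j^2+\|f\|_G^2/x^2<\Delta_i^{-2}$. Set
$$h_j=2\min\{\Delta_i|f_j|,\ \Delta_j\}.$$
Then $h_i=2\Delta_i$ and $h_{a^\star}=0$, so $a^\star$ is suboptimal under $\mu+h$. The energy of a pointwise minimum is at most the sum of the two energies, so
$$\|h\|_G^2\le4\Delta_i^2\|f\|_G^2+4\|\mu\|_G^2\le8x^2.$$
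Hence $\|\mu+h\|_G<4x$. But $\sum_jw_jh_j^2\le4\Delta_i^2\sum_jw_jf_j^2<4$, which contradicts (13).

For $i=a^\star$, take $h_j=-2(\Delta_{\min}-\Delta_j)_+$, that is, $h=-2\Delta_{\min}e_{a^\star}$. Then $\|h\|_G\le2x$, and (13) gives $w_{a^\star}\ge\Delta_{\min}^{-2}$. This implies the remaining constraint.

Therefore $H(x)\le\sum_jw_j=2\,\mathbb E_\mu\tau/L'$. □
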